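# Why the Spectral Radius Is at Least One—A Short Proof for the Coincident Fixed Point of the KLFCM Clustering Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** KLFCM is the fuzzy c-means algorithm regularized by Kullback–Leibler information. Its uniform membership matrix is a fixed point at which all cluster centers equal the sample mean. Chaomurilige (2023) proved that the Jacobian matrix at this point has spectral radius at least one, by computing the whole matrix and factoring it. We prove the same theorem in a few lines, for every fuzzifier $\lambda>0$, every number of clusters $c\ge 2$ and every dataset with nonsingular covariance. No entry of the Jacobian is computed: the uniform matrix lies on a segment of fixed points, whose direction is an eigenvector with eigenvalue one. Separately, under the same assumptions, we give short derivations of the explicit Jacobian formulas. We also show that above a data-dependent value of $\lambda$ the uniform matrix is Lyapunov stable, although it is never asymptotically stable.

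**Keywords:** KLFCM; coincident clustering; fixed point; Jacobian matrix; spectral radius

**MSC:** 68T10; 62H30

## 1. Introduction

Fuzzy clustering describes a dataset by giving each sample a degree of membership in each cluster. The best-known method is fuzzy c-means (FCM) [1]. Ichihashi, Miyagishi and Honda [2] introduced the variant KLFCM, in which each cluster also has a mixing proportion and a covariance matrix. With fuzzifier $\lambda=2$, it becomes the EM algorithm for Gaussian mixtures. Each of these methods has an uninformative fixed point where all clusters coincide, and it matters in practice whether this point attracts the iteration.

Several authors have studied this question by local analysis. Rose et al. [3] found the critical temperature at which coincident centers split in deterministic annealing. Yu et al. [4] obtained a stability condition on the weighting exponent of FCM, which Costa and Thompson [5] extended to relational clustering. Yu et al. [6] applied Jacobian analysis to EM and its annealed version.

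For KLFCM, Chaomurilige [7, Theorem 3] proved that the spectral radius $r^*$ of the Jacobian at the coincident point satisfies $r^*\ge1$. That proof, the only one we know of, has three stages. It first differentiates the full update, including the determinants and inverses of the covariances. It then uses trace and vectorization identities to express the result through a Gram matrix $A^TA$. Finally, it computes the blocks of $AA^T$ and bounds a Rayleigh quotient.

Our proof rests on an idea from the literature on mixture models. Fukumizu, Akaho and Amari [8] showed that duplicating a component produces a line of critical points of the likelihood. The closest argument is in the supplement of Boïté et al. [9], in a discussion of implicit differentiation of EM. They note that a curve of fixed points forces the EM Jacobian to have eigenvalue one, and illustrate this with two identical univariate Gaussian components of varying weights. The device is therefore not ours. Our observation is that, applied to the membership matrix, it yields the theorem of [7] in full and replaces all three stages.

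The contributions are as follows. Throughout, $c\ge2$, $\lambda>0$ and the sample covariance is nonsingular.

- We prove $r^*\ge1$ by one substitution and the chain rule (Theorems 1 and 2).
- We rederive the explicit Jacobian formulas of [7] by logarithmic differentiation and read off the exact value of $r^*$ (Theorems 3 and 4). The main proof does not use them.
- We show that, above an explicit threshold for $\lambda$, every iteration started close enough to the uniform matrix converges to a coincident clustering (Theorem 5).

Section 2 defines the algorithm, and Section 3 contains the proofs. Section 4 gives two examples, Section 5 discusses the results, and Section 6 concludes.

## 2. The KLFCM Clustering Algorithm

Let $x_1,\dots,x_n\in\mathbb R^s$ be the data, and put

$$\bar x=\frac1n\sum_{k=1}^n x_k,\qquad \sigma=\frac1n\sum_{k=1}^n(x_k-\bar x)(x_k-\bar x)^T .$$

All results assume that $c\ge2$, $\lambda>0$ and $\sigma$ is nonsingular. The last condition is also needed in [7], since without it the update is undefined at the coincident point.

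The positive membership matrices form the set

$$M=\Big\{U=[u_{ik}]_{c\times n}\ :\ u_{ik}>0,\ \ \sum_{i=1}^c u_{ik}=1\text{ for all }k\Big\}.$$

Given $U\in M$, one iteration of KLFCM computes the proportions, centers and covariances

$$\alpha_i=\frac1n\sum_k u_{ik},\qquad v_i=\frac{\sum_k u_{ik}x_k}{\sum_k u_{ik}},\qquad F_i=\frac{\sum_k u_{ik}(x_k-v_i)(x_k-v_i)^T}{\sum_k u_{ik}}. \tag{1}$$

It then replaces $U$ by $\theta(U)$, where

$$\theta_{ik}(U)=\frac{\alpha_i\,d_{ik}^{1/\lambda}}{\sum_{j}\alpha_j\,d_{jk}^{1/\lambda}},\qquad d_{ik}=\frac{\exp\!\big[-(x_k-v_i)^TF_i^{-1}(x_k-v_i)\big]}{\det F_i}. \tag{2}$$

Each $F_i$ is positive definite, because the weights are positive and the data lie in no affine hyperplane. Hence $\theta:M\to M$ is smooth.

The derivative $D\theta(U)$ acts on the space $\mathcal T$ of $c\times n$ matrices with zero column sums. As in [7], the *Jacobian matrix* is the matrix of $D\theta(U)$ in the free coordinates $u_{jr}$, $j\le c-1$. We write $U^*=[c^{-1}]_{c\times n}$ for the uniform matrix, $r^*$ for the spectral radius of $D\theta(U^*)$, and $\mathbf 1\in\mathbb R^n$ for the vector of ones.

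## 3. Convergence and Parameter Analysis Based on Fixed Points

The matrix $U^*$ belongs to a whole family of coincident fixed points.

**Theorem 1.** *Let $U\in M$ have constant rows, that is, $u_{ik}=p_i$ for all $i,k$. Then $\alpha_i=p_i$, $v_i=\bar x$ and $F_i=\sigma$ for all $i$, and $\theta(U)=U$.*

**Proof.** In (1) we have $\alpha_i=p_i$, and $p_i$ cancels from the other two quotients, leaving $v_i=\bar x$ and $F_i=\sigma$. Thus $d_{ik}$ does not depend on $i$ and cancels from (2). This gives $\theta_{ik}(U)=p_i/\sum_jp_j=p_i$. □

The main theorem follows at once.

**Theorem 2** ([7, Theorem 3]). *Let $c\ge2$, $\lambda>0$ and $\sigma$ be nonsingular. Then $1$ is an eigenvalue of $D\theta(U^*)$, so $r^*\ge1$. Moreover, $U^*$ is not asymptotically stable.*

**Proof.** Let $Z\in\mathcal T$ have first row $\mathbf 1^T$, second row $-\mathbf 1^T$ and all other rows zero. By Theorem 1,

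$$\theta(U^*+tZ)=U^*+tZ\qquad\text{for }|t|<1/c .$$

Differentiating at $t=0$ gives $D\theta(U^*)Z=Z$. Also, for arbitrarily small $t\ne0$, the iteration started at $U^*+tZ$ stays there and does not converge to $U^*$. □

This completes the proof of the main theorem. The rest of the section is supplementary.

The explicit Jacobian is used in [7] to select $\lambda$ and to estimate convergence rates, so we show that it too has a short derivation. Let $\delta_{ij}$ be the Kronecker delta, and put

$$q^i_{kr}=(x_k-v_i)^TF_i^{-1}(x_r-v_i),\qquad (H_i)_{kr}=\lambda+s+2q^i_{kr}+(q^i_{kr})^2-q^i_{kk}-q^i_{rr}.$$

**Theorem 3** (cf. [7, Theorem 1]). *At every $U\in M$, for $i\le c$, $j\le c-1$ and $k,r\le n$,*

$$\frac{\partial\theta_{ik}}{\partial u_{jr}}=\frac{\theta_{ik}}{n\lambda}\left[\frac{\delta_{ij}-\theta_{jk}}{\alpha_j}(H_j)_{kr}-\frac{\delta_{ic}-\theta_{ck}}{\alpha_c}(H_c)_{kr}\right]. \tag{3}$$

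**Proof.** We have $\theta_{ik}=e^{\ell_{ik}}/\sum_m e^{\ell_{mk}}$, where

$$\ell_{mk}=\log\alpha_m-\lambda^{-1}\big(\log\det F_m+q^m_{kk}\big)$$

depends only on row $m$ of $U$. Treat the entries of that row as independent variables, and let a prime denote $n\alpha_m\,\partial/\partial u_{mr}$. Drop the index $m$ and put $y_k=x_k-v$. Differentiating (1) and using $\sum_ku_ky_k=0$ gives

$$\alpha'=\alpha,\qquad v'=y_r,\qquad F'=y_ry_r^T-F .$$

Consequently,

$$(\log\det F)'=\operatorname{tr}(F^{-1}F')=q_{rr}-s,$$

$$q_{kk}'=-2q_{kr}-y_k^TF^{-1}F'F^{-1}y_k=-2q_{kr}-q_{kr}^2+q_{kk}.$$

Therefore $\partial\ell_{mk}/\partial u_{mr}=(H_m)_{kr}/(n\lambda\alpha_m)$. On $M$, increasing the coordinate $u_{jr}$ decreases $u_{cr}$ by the same amount. Since $\partial\theta_{ik}/\partial\ell_{mk}=\theta_{ik}(\delta_{im}-\theta_{mk})$, the chain rule gives (3). □

For $i\le c-1$, this is Equation (14) of [7], with the memberships there read as the updated ones. The term $\delta_{ic}$ is absent from that equation. It affects only the dependent row $i=c$, which is not part of the square Jacobian matrix.

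To specialize (3), define

$$z_k=\sigma^{-1/2}(x_k-\bar x),\qquad \varphi_k=\begin{pmatrix}\sqrt2\,z_k\\ \operatorname{vec}(z_kz_k^T-I_s)\end{pmatrix},\qquad K=[\varphi_k^T\varphi_r]_{n\times n},$$

where vec stacks the columns of a matrix. Let $\lambda^*$ be the largest eigenvalue of $K/n$. It depends only on the data.

**Theorem 4** (cf. [7, Theorem 2]). *The matrix $K$ is positive semidefinite and $K\mathbf 1=0$. At every $U\in M$ with constant rows,*

$$D\theta(U)Z=Z\Big(\frac{\mathbf 1\mathbf 1^T}{n}+\frac{K}{n\lambda}\Big),\qquad Z\in\mathcal T. \tag{4}$$

*In particular, $r^*=\max\{1,\lambda^*/\lambda\}$.*

**Proof.** The first assertion holds because $K$ is a Gram matrix and $\sum_k\varphi_k=0$.

By Theorem 1, $\theta_{ik}=\alpha_i$ and $q^i_{kr}=z_k^Tz_r$. Since

$$K_{kr}=2z_k^Tz_r+(z_k^Tz_r)^2-z_k^Tz_k-z_r^Tz_r+s,$$

every $H_i$ equals $H=\lambda\mathbf 1\mathbf 1^T+K$. Thus (3) reduces to $(\delta_{ij}-\delta_{ic})H_{kr}/(n\lambda)$, which is (4).

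The Jacobian therefore consists of $c-1$ diagonal blocks equal to $H/(n\lambda)$. Each block fixes $\mathbf 1$ and agrees with $K/(n\lambda)$ on $\mathbf 1^\perp$. This gives the value of $r^*$. □

Here $H$ is the matrix $A^TA$ of [7], and the value of $r^*$ is implicit in Equation (19) there. When $r^*=1$, the spectral radius alone does not decide Lyapunov stability. We decide it for $\lambda>\lambda^*$ by the standard argument for a family of fixed points that attracts in the transverse directions.

**Theorem 5.** *Let $\lambda>\lambda^*$. Then $U^*$ has arbitrarily small neighborhoods $B$ in $M$ such that $\theta(B)\subset B$ and every iteration started in $B$ converges to a matrix in $M$ with constant rows. In particular, $U^*$ is Lyapunov stable, and along these iterations all centers tend to $\bar x$.*

**Proof.** We use the Frobenius norm. Decompose $U=P+W$ orthogonally, where $P=U\mathbf 1\mathbf 1^T/n$ has constant rows and $W\mathbf 1=0$. For small $\varepsilon>0$, the compact convex neighborhood

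$$B=\{U\in U^*+\mathcal T:\ \|P-U^*\|+\|W\|\le\varepsilon\}$$

lies in $M$, and $U\in B$ implies $P\in B$. Taylor's formula at $P$, together with Theorems 1 and 4, gives

$$\theta(U)=P+\frac{WK}{n\lambda}+R,\qquad \|R\|\le C\|W\|^2,$$

with one constant $C$ for all $U\in B$.

Put $\rho=\lambda^*/\lambda<1$ and $\eta=(1-\rho)/3$, and shrink $\varepsilon$ so that $C\varepsilon\le\eta$. Decompose $\theta(U)=P^++W^+$ in the same way. Since $WK\mathbf 1=0$,

$$\|P^+-P\|\le\eta\|W\|,\qquad \|W^+\|\le(\rho+\eta)\|W\| .$$

As $\rho+2\eta<1$, it follows that $\theta(B)\subset B$. Along an iteration, $W$ tends to zero geometrically, so the increments of $P$ are summable. The iterates therefore converge to a matrix in $B$ with constant rows. By continuity and Theorem 1, the centers tend to $\bar x$. □

## 4. Illustrative Results

We compare the formula of Theorem 4 with the values reported in [7]. No new numerical experiments were run.

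**Example 1.** Take the grid $\{1,\dots,5\}^4$, which is the attribute set of the Balance Scale data. Under the empirical distribution, the four coordinates of $z_k$ are independent and symmetric, with second moment $1$ and fourth moment $1.7$.

The matrix $n^{-1}\sum_k\varphi_k\varphi_k^T$ has the same nonzero eigenvalues as $K/n$. After reordering, it is block diagonal, with blocks $2I_4$, $0.7I_4$ and six $2\times2$ matrices of ones. Hence $\lambda^*=2$ and $r^*=\max\{1,2/\lambda\}$. This explains why [7, Table 3], which covers $2\le\lambda\le10$, reports $r^*=1$ throughout for these data.

**Example 2.** For the Iris data, [7, Table 3] reports $r^*=2.08364$ at $\lambda=2$, which corresponds to $\lambda^*\approx4.16728$. At $\lambda=3,\ 3.5,\ 4$ and $4.5$, Theorem 4 then gives $1.38909$, $1.19065$, $1.04182$ and $1$. These agree with the tabulated values.

## 5. Discussion

### 5.1. Main Results

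The bound $r^*\ge1$ expresses the fact that weight can be moved between identical clusters without the algorithm reacting. The Gaussian form of $d_{ik}$ plays no role. The proof of Theorem 2 applies to any update $\theta_{ik}\propto\alpha_i\,g_k(w_i)$, where $w_i$ is row $i$ of $U$ divided by its sum and the functions $g_k$ are positive and differentiable.

### 5.2. Discussion of Stability and Parameter Selection

In [7], the bound is interpreted as saying that the coincident clustering is not a stable fixed point. Theorem 2 confirms this for every $\lambda>0$ if "stable" means asymptotically stable.

The bound does not imply that nearby centers separate, because the eigenvector $Z$ changes only the mixing proportions. Indeed, for $\lambda>\lambda^*$, Theorem 5 shows that all sufficiently close starting points lead to coincident clusterings. This supports the recommendation in [7, Section 5] to choose $\lambda$ with $r^*>1$, which by Theorem 4 means exactly $\lambda<\lambda^*$. We make no claim about Lyapunov stability at $\lambda=\lambda^*$.

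## 6. Conclusions

For $c\ge2$, $\lambda>0$ and data with nonsingular covariance, KLFCM fixes every positive membership matrix with constant rows. Differentiating along this family proves $r^*\ge1$ with no matrix calculus, factorization or eigenvalue estimate. The explicit Jacobian enters only in finer questions, such as locating the threshold $\lambda^*$.
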